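# Bias and Variance of Value Function Estimates: Sharp Error Bounds at Every Order

Claude

*Autonomous unpublished manuscript*

The value function of a fixed policy in a discounted Markov decision process is commonly estimated by solving the empirical model. Mannor, Simester, Sun, and Tsitsiklis (2007) approximated the bias and covariance of this estimate with an error of $o(1/N)$, where $N$ is the smallest number of observations of a state-action pair. Under the same assumptions, we bound the error for finite $N$ and at every order. The expansion of order $2K$ has error at most $(CKH/N)^{K+1}$, measured against the variability of the discounted return, where $H$ is the effective horizon and $C$ is an absolute constant. The bound does not depend on the number of states or actions, and a two-state model attains it up to the value of $C$. For rapidly mixing chains, the mixing time can replace the horizon, at a logarithmic cost in the required sample size.

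*Key words:* value function; bias; variance; asymptotic expansion; sample size

## 1. Introduction

A policy in a Markov decision process (MDP) is usually evaluated by fitting transition probabilities and rewards to data and then solving the fitted model. The result is a nonlinear function of the data, so it is biased as well as noisy. Mannor et al. (2007, Propositions 4.1 and 4.2, Corollary 4.1) expanded this function to second order and obtained closed-form expressions for its bias and covariance. Their guarantee is an error of $o(1/N)$ for each fixed model. It does not say how much data the expressions require.

We determine the worst-case error of these expressions and of all their higher-order versions. Let $\alpha$ be the discount factor, let $H=1/(1-\alpha)$, and let $\nu$ bound the standard deviation of the discounted return. For $N\ge 8(K+1)H$, the expansion of order $2K$ gives the bias to within
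$$3\nu\left(\frac{200(K+1)H}{N}\right)^{K+1}.$$
It gives the mean squared error to within $\nu$ times this quantity. The dependence on $K$, $H$, and $N$ is optimal. The case $K=1$ replaces the $o(1/N)$ terms of Mannor et al. by $O(\nu H^2/N^2)$ for the bias and $O(\nu^2H^2/N^2)$ for the covariance, uniformly over all models.

### 1.1. Sources of Approximation Error

Two features of an MDP could spoil a Taylor approximation. The first is the horizon. Each derivative of the value function with respect to the transition matrix can cost a factor of $H$. This suggests an expansion in powers of $H^2/N$, whereas the correct parameter turns out to be $H/N$.

The second is the number of states, $m$. When $m$ is much larger than $N$, an empirical row can be far from the true row. When $m$ is exponential in $N$, the estimate can be badly wrong at some state with high probability. Even then, we show that its first two moments are accurately approximated at every state.

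### 1.2. Literature

Related work falls into two groups. The first bounds the size of the estimation error. Azar et al. (2013) found the optimal power of $H$ by using the variance of the return, a device that we also use. Pananjady and Wainwright (2021) proved instance-dependent bounds in the maximum norm when $N$ exceeds a multiple of $H^2\log m$. Li et al. (2024) used a high-order expansion to reach sample sizes of order $H$, up to logarithms that include $\log m$. Zurek and Chen (2026) obtained the sharp logarithmic factor for the control problem. These results bound the error up to constant factors, but they do not evaluate its moments.

The second group studies moments. Yin and Wang (2020) give an upper bound on the mean squared error, with the exact leading term and an explicit remainder, for finite-horizon models estimated separately at each stage. In that setting no path uses an estimated row twice. Such repeated use is the source of the bias here, and the main difficulty in our proofs. Chassagneux et al. (2022) expand the mean of a smooth functional of an empirical measure to any order. General results of this kind rest on uniform bounds for derivatives, and so meet the obstacles of §1.1. We know of no earlier sharp error bound for the expressions of Mannor et al., even for $K=1$.

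Several of our tools have precedents. Conditioning on all rows but one goes back to Kalikow (1981) for random walks in random environments. Sabot (2004) used it in an expansion at low disorder, and related leave-one-out arguments appear in Agarwal et al. (2020) and Pananjady and Wainwright (2021). Proposition 4.1 is an analogue, for empirical rows, of comparisons that Enriquez and Sabot (2006) proved for Dirichlet rows. Our interpolation combines an inclusion-exclusion decomposition in the style of Hoeffding (1948) with the differentiation formula of Russo (1981).

### 1.3. Overview

We set up the problem in §2 and discuss an example in §3. The results are in §4, the main one being Proposition 4.2. We note their limitations in §5. Proofs are in the appendices.

## 2. A Formal Description of the Problem

The MDP has states $1,\dots,m$, finitely many actions, and discount factor $\alpha\in(0,1)$. Fix a stationary, possibly randomized policy $\pi$, with transition matrix $P$ and expected reward vector $R$. Put $X=(I-\alpha P)^{-1}$, so that the value function is $Y=XR$. We write $e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the largest absolute entry of a vector or matrix. Inequalities are entrywise.

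For each pair $(i,a)$ with $\pi(a\mid i)>0$, we have a fixed number $N_i^a\ge1$ of observations of the next state and the reward. All observations are independent and follow the true model. Rewards have finite variance and may depend on the next state. Let $N$ be the smallest of these counts.

Index the observations by $v\in V$. Observation $v$ is taken at the pair $(i_v,a_v)$ and has outcome $\xi_v=(J_v,r_v)$. Let the row vector $p_v$ be the law of the next state $J_v$, and define the weight $w_v=\pi(a_v\mid i_v)/N_{i_v}^{a_v}$. Then
$$\sum_{v:i_v=i}w_v=1,\qquad \sum_{v:i_v=i}w_vp_v=P_{i\cdot},\qquad w_v\le\frac1N,\qquad w_vp_v\le\frac{P_{i_v\cdot}}N. \tag{1}$$
The estimates are
$$\hat P=\sum_vw_ve_{i_v}e_{J_v}^\top,\qquad \hat R=\sum_vw_vr_ve_{i_v},\qquad \hat Y=(I-\alpha\hat P)^{-1}\hat R.$$

Define the centered quantities
$$g_v=r_v+\alpha Y_{J_v}-\mathbb E[r_v+\alpha Y_{J_v}],\qquad D_v=\alpha e_{i_v}(e_{J_v}^\top-p_v).$$
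With $\tilde P=\hat P-P$, subtracting the two Bellman equations gives
$$\hat Y-Y=(I-\alpha\hat P)^{-1}\varepsilon,\qquad \varepsilon=\sum_vw_vg_ve_{i_v},\qquad \alpha\tilde P=\sum_vw_vD_v. \tag{2}$$
The Taylor term of degree $n$ in the parameter errors is therefore $T_n=(\alpha X\tilde P)^{n-1}X\varepsilon$. The approximations of order $2K$ to the bias and to the mean squared error matrix are
$$\beta_K=\sum_{n=1}^{2K}\mathbb E[T_n],\qquad M_K=\sum_{\substack{n,n'\ge1\\ n+n'\le2K}}\mathbb E[T_nT_{n'}^\top],$$
with $\beta_0=0$. For $K=1$ they are the expressions of Mannor et al.:
$$\beta_1=\alpha X\sum_vw_v^2\,\mathbb E[X_{J_vi_v}g_v]\,e_{i_v},\qquad M_1=XWX^\top,$$
where $W$ is diagonal with $W_{ii}=\sum_{v:i_v=i}w_v^2\,\mathbb E[g_v^2]$. In their notation, $\beta_1=\alpha^2XQY+\alpha XB$.

Finally, define the vector $\sigma^2$ and the scale $\nu\ge0$ by
$$\sigma_i^2=\sum_{v:i_v=i}w_v\mathbb E[g_v^2],\qquad \nu^2=\|(I-\alpha^2P)^{-1}\sigma^2\|.$$
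The variances of the discounted return are obtained by applying $(I-\alpha^2P)^{-1}$ to the one-step variances of $r+\alpha Y_J$ (Sobel 1982). These one-step variances are at least $\sigma_i^2$, because they also include the randomness of the action. Thus $\nu^2$ is at most the largest variance of the return, which Mannor et al. call internal variance. For rewards in $[0,1]$, we have $\nu\le H/2$.

## 3. An Illustration

Consider a customer who yields a reward of one per period in state 1. After each period, with probability $q$, the customer moves to an absorbing state 2 that has no reward. Then $Y_1=1/(1-\alpha+\alpha q)$. If $\hat q$ is the frequency of departure in $N$ observations, then
$$\hat Y_1=\frac{Y_1}{1-z},\qquad (T_n)_1=Y_1z^n,\qquad z=\alpha Y_1(q-\hat q). \tag{3}$$
When $q$ is of order $1/H$, the variance of $z$ is of order $H/N$. This is the parameter that appears in our bounds.

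The infinite Taylor series can diverge. With probability $q^N$, we have $z=-\alpha Y_1(1-q)$, which is below $-1$ when $q$ and $1-\alpha$ are small. In that case $\mathbb E[z^{2k}]\to\infty$ as $k\to\infty$, for every $N$. The approximation error therefore cannot be bounded by summing the omitted terms.

Now take many disjoint copies of this model and average the estimated values over all states. The bias of the average does not depend on the number of copies, while its standard deviation tends to zero. In a large model, the bias and even its higher-order corrections can thus exceed the standard deviation.

## 4. Analysis

We first bound the mean of $\hat Y$ without any expansion. We then treat the expansions, show that the resulting bounds are sharp, and refine them for chains that mix quickly.

### 4.1. A Two-Sided Bound for the Mean

**Proposition 4.1.** *Suppose that the expected reward of every transition is nonnegative, and let $\omega=\alpha/N$. Then*
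$$\big((1+\omega)I-\alpha P\big)^{-1}R\ \le\ \mathbb E[\hat Y]\ \le\ \big((1-\omega)I-\alpha P\big)^{-1}R.$$
*The lower bound holds for every $N$, and the upper bound holds for $N>\alpha H$.*

The proof is in Appendix A. On average, sampling has no more effect than a change of about $1/N$ in the rate of discounting. For rewards in $[0,1]$ and $N>\alpha H$, it follows that $\|\mathbb E[\hat Y]-Y\|\le\alpha H^2/(N-\alpha H)$.

### 4.2. Error Bounds for the Bias and Variance Approximations

Let
$$\eta_K=3\left(\frac{200(K+1)H}{N}\right)^{K+1}.$$
Our main result is proved in Appendix B.

**Proposition 4.2.** *Suppose that $N\ge8(K+1)H$. Then*
$$\big\|\mathbb E[\hat Y]-Y-\beta_K\big\|\le\nu\,\eta_K\qquad(K\ge0), \tag{4}$$
$$\big\|\mathbb E[(\hat Y-Y)(\hat Y-Y)^\top]-M_K\big\|\le\nu^2\eta_K\qquad(K\ge1). \tag{5}$$

**Corollary 4.1.** *If $N\ge16H$, then*
$$\|\operatorname{cov}(\hat Y)-XWX^\top\|\le2\nu^2\eta_1.$$
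*If $K\ge1$ and $N\ge600(K+1)H$, then*
$$\|\operatorname{cov}(\hat Y)-(M_K-\beta_K\beta_K^\top)\|\le3\nu^2\eta_K.$$

**Proof.** Subtract the outer product of the bias from the mean squared error matrix. By (4) and (5), the two errors are at most $\nu^2(\eta_1+\eta_0^2)$ and $\nu^2(\eta_K+2\eta_0\eta_K+\eta_K^2)$. We always have $\eta_0^2\le\eta_1$. In the second case, $\eta_0\le1/2$ and $\eta_K\le1$. □

When $N\ge1200H$, the choice $K+1=\lfloor N/(600H)\rfloor$ gives $\eta_K\le9\cdot3^{-N/(600H)}$. Although the series may diverge, a suitable truncation is thus exponentially accurate in $N/H$.

The next result, proved in Appendix C, shows that only the numerical constants in Proposition 4.2 can be improved in the worst case.

**Proposition 4.3.** *Let $\alpha\ge1/2$, $K\ge1$, and $N\ge22000KH$. In the model of §3, take $q=(1-\alpha)/(99\alpha)$, so that $Y_1=0.99H\ge\nu$. Then the left-hand sides of (4) and (5) are at least*
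$$Y_1\left(\frac{KH}{1100N}\right)^{K+1}\qquad\text{and}\qquad Y_1^2\left(\frac{KH}{1100N}\right)^{K+1},$$
*respectively. For $K=1$, the second lower bound also holds for $\|\operatorname{cov}(\hat Y)-XWX^\top\|$.*

In this model $(XWX^\top)_{11}\le Y_1^2H/(100N)$. The relative error of the usual variance formula is therefore at least a constant times $H/N$.

### 4.3. Discount Factors Close to One

If the true chain mixes quickly, far fewer than $H$ observations can suffice. Let $\tau$ be a positive integer such that any two rows of $P^\tau$ are within $1/2$ in total variation. Put
$$\bar H=4\tau,\qquad \bar\alpha=1-\frac1{\bar H},\qquad \kappa=\frac H{\bar H}\,\|(I-\bar\alpha P)^{-1}\sigma^2\|^{1/2}.$$

**Proposition 4.4.** *There is an absolute constant $C$ with the following property. If $4\tau\le H$ and $N\ge C\tau(K+\log(mH))$, then (4) and (5) hold with $\nu$ replaced by $\kappa$ and $\eta_K$ replaced by $(C(K+1)\tau/N)^{K+1}$. For rewards in $[0,1]$, we have $\kappa\le3H$.*

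The proof is in Appendix D. For bounded rewards, the error relative to the scale $H$ of the values depends only on $K$ and $\tau/N$.

## 5. Concluding Remarks

The worst-case accuracy of the bias and variance expansions is governed by $H/N$, at every order and for any number of states. No condition on the rewards beyond finite variance is needed.

The constants in Propositions 4.2 and 4.3 are large, and we have not tried to optimize them. The expansions are evaluated at the true parameters, so substituting estimates introduces a further error that is not analyzed here. The policy must be chosen independently of the data used to evaluate it. We also do not know whether the dependence on $m$ can be removed from Proposition 4.4.

## Appendix A

Let $A$ be a nonnegative matrix with row sums below one, and let $G=(I-A)^{-1}$. Weight each path by the product of the entries of $A$ along it. Then $G_{kj}$ is the total weight of the paths from $k$ to $j$.

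Fix a state $i$. Let $G^{(i)}_{kj}$ be the weight of those paths that avoid $i$, endpoints included. Let $h_k\in[0,1]$ be the weight of the paths from $k$ that stop at their first visit to $i$, with $h_i=1$. Neither quantity depends on row $i$ of $A$. Splitting paths at their first and last visits to $i$ gives, respectively,
$$G_{kj}=G^{(i)}_{kj}+h_kG_{ij},\qquad G_{ii}\sum_kA_{ik}G^{(i)}_{kj}\le G_{ij}. \tag{A1}$$
In particular, $G_{ki}\le G_{ii}$ for all $k$ and $i$.

**Lemma A.1.** *Let the pairs $(q_v,\rho_v)$, $v\in V$, be independent, with laws depending only on $(i_v,a_v)$. Here $q_v$ is a probability row vector and $\rho_v$ is a bounded nonnegative scalar. For deterministic $A^0\ge0$ and $\rho^0\ge0$, put*
$$A=A^0+\alpha\sum_vw_ve_{i_v}q_v,\qquad \rho=\rho^0+\sum_vw_v\rho_ve_{i_v}.$$
*Suppose that the row sums of $A$ are below one. Let $y=(I-A)^{-1}\rho$ and $\omega=\alpha/N$. Then*
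$$\mathbb Ey\ge\big((1+\omega)I-\mathbb EA\big)^{-1}\mathbb E\rho.$$
*If the row sums are below $1-\omega$, then also*
$$\mathbb Ey\le\big((1-\omega)I-\mathbb EA\big)^{-1}\mathbb E\rho.$$

**Proof.** Fix $i$ and condition on the pairs with $i_v\ne i$. By (A1), $y=y^0+hy_i$, where $y^0=G^{(i)}\rho\ge0$ and $h$ are now fixed. Hence $y_i=\Xi/\Theta$, where
$$\Xi=\rho_i+A_{i\cdot}y^0=\Xi_0+\sum_v\Xi_v,\qquad \Theta=1-A_{i\cdot}h=\Theta_0+\sum_v\Theta_v.$$
The sums run over the observations at $i$, and
$$\Xi_v=w_v(\rho_v+\alpha q_vy^0)\ge0,\qquad \Theta_v=\alpha w_vq_v(\mathbf 1-h)\in[0,\alpha w_v].$$
The constant $\Xi_0$ is nonnegative. The constant $\Theta_0$ is at least one minus the $i$th row sum of $A$.

For each observation $u$ at $i$, we have $\Theta\le\Theta-\Theta_u+\omega$, and the right-hand side is independent of $\Xi_u$. Jensen's inequality gives $\mathbb E[\Xi_u/\Theta]\ge\mathbb E\Xi_u/(\mathbb E\Theta+\omega)$, and the same holds for $\Xi_0$. Thus
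$$(\mathbb E\Theta+\omega)\,\mathbb Ey_i\ge\mathbb E\Xi. \tag{A2}$$

For the upper bound we have $\Theta_0>\omega$. Fix $u$ and let $c_u=\mathbb E[1/(\Theta-\Theta_u)]$. We claim that, for every $v$ at $i$,
$$\mathbb E[\Theta_v/(\Theta-\omega)]\ge c_u\,\mathbb E\Theta_v.$$
If $a_v=a_u$, this follows from $\Theta-\omega\le\Theta-\Theta_v$, independence, and symmetry. If $a_v\ne a_u$, then $w_u+w_v\le1/N$, so $\Theta-\omega\le\Theta-\Theta_u-\Theta_v$. The last expression is independent of $\Theta_v$ and is at most $\Theta-\Theta_u$, which proves the claim.

Since also $\mathbb E[1/(\Theta-\omega)]\ge c_u$, we obtain
$$1=\mathbb E\left[\frac{\Theta_0-\omega+\sum_v\Theta_v}{\Theta-\omega}\right]\ge c_u(\mathbb E\Theta-\omega).$$
Moreover, $\mathbb E[\Xi_u/\Theta]\le c_u\mathbb E\Xi_u$ and $\mathbb E[\Xi_0/\Theta]\le c_u\Xi_0$. Therefore
$$(\mathbb E\Theta-\omega)\,\mathbb Ey_i\le\mathbb E\Xi. \tag{A3}$$

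Using $y=y^0+hy_i$, inequalities (A2) and (A3) read
$$(1+\omega)\mathbb Ey_i\ge\mathbb E\rho_i+(\mathbb EA_{i\cdot})\mathbb Ey,\qquad (1-\omega)\mathbb Ey_i\le\mathbb E\rho_i+(\mathbb EA_{i\cdot})\mathbb Ey.$$
Remove the conditioning, collect the rows, and multiply by the nonnegative inverses. □

**Proof of Proposition 4.1.** The estimate is linear in the rewards, so replacing $r_v$ by $\rho_v=\mathbb E[r_v\mid J_v]$ preserves its mean. Apply Lemma A.1 with $q_v=e_{J_v}^\top$, $A^0=0$, and $\rho^0=0$. □

## Appendix B

We prove Proposition 4.2. If $\nu=0$, every $g_v$ vanishes and there is nothing to prove, so assume $\nu>0$. The first lemma says that a state with many expected returns has correspondingly small one-step fluctuations.

**Lemma B.1.** *Let $A\ge0$ have row sums at most $1-1/(2H)$, let $G=(I-A)^{-1}$, and define*
$$\Gamma_i(k,j)=G^{(i)}_{kj}+(1-\alpha)G_{ij}\sum_lG^{(i)}_{kl}.$$
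*Then $G_{ii}\sum_kA_{ik}\Gamma_i(k,j)\le3G_{ij}$. If $P'$ is stochastic, $\alpha P'\le A$, and $Z=(I-\alpha P')^{-1}$, then $Z\le G$ and $|Z_{kj}-Z_{ij}|\le\Gamma_i(k,j)$.*

**Proof.** The first assertion follows from (A1) and $\sum_lG_{il}\le2H$. Next, apply the identity in (A1) to $\alpha P'$ and sum over $j$. This gives $1-h_k=(1-\alpha)\sum_lZ^{(i)}_{kl}$, and hence
$$Z_{kj}-Z_{ij}=Z^{(i)}_{kj}-(1-\alpha)Z_{ij}\sum_lZ^{(i)}_{kl}.$$
Each path weight for $\alpha P'$ is at most the corresponding weight for $A$. □

**Words and patterns.** Fix $d\in\{1,2\}$, the degree of the moment, and starting states $s_1,\dots,s_d$. A *word* $x$ consists of $d$ nonempty strings of observations, one for each starting state. Given a matrix $Z$, a string $(v_1,\dots,v_l)$ with starting state $s$ has the value
$$e_s^\top Z(w_{v_1}D_{v_1})Z\cdots(w_{v_{l-1}}D_{v_{l-1}})Z\,e_{i_{v_l}}\,w_{v_l}g_{v_l}.$$
Let $\operatorname{val}(x;Z)$ be the product of the values of the strings. Let $V_x$ be the set of observations, or *letters*, used in $x$.

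The *pattern* of $x$ records the lengths of its strings and which positions carry the same letter. We write $n$ for the number of positions and $b$ for the number of letters. A word or pattern is *admissible* if each letter occurs at least twice.

For admissible patterns, $k=n-b\ge b$, so $n\le2k\le2^k$. The number of admissible patterns with given $b$ and $k$ is therefore at most
$$n\,b^n/b!\ \le\ \mathrm e^b(2b)^k. \tag{B1}$$

**Links.** A pattern defines a directed graph with one node for each letter. One *link* enters each position. It comes from the node in the preceding position, or from outside if the position begins a string.

The value of a word is the product of its weights, its $d$ final factors $g_v$, and one factor for each link. For a link entering a letter at state $j$, this factor is
$$Z_{sj}\quad\text{from outside},\qquad \alpha\big(Z_{J_vj}-(p_vZ)_j\big)\quad\text{from letter }v. \tag{B2}$$
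Read the strings in order. The link entering the first occurrence of a node is a *tree link*, and all others are *return links*. The tree links form a forest whose roots are entered from outside.

To handle the final factors, we use
$$|g|\le\frac\nu2\left(\frac{g^2}{\nu^2}+1\right),\qquad |gg'|\le\frac{\nu^2}2\left(\frac{g^2}{\nu^2}+\frac{g'^2}{\nu^2}\right). \tag{B3}$$
Apart from a factor $\nu^d$, this leaves two cases. Either one node that ends a string is *marked* and carries $g_v^2/\nu^2$, or $d=1$ and no node is marked. The *spine* consists of the marked node and its ancestors in the forest. It is empty if there is no mark.

In an admissible pattern, every unmarked node has an outgoing link, because it occurs at least twice and ends at most one string. We *choose* one outgoing link at each unmarked node:

- On the spine, choose the tree link to the next spine node.
- At any other node that has children, choose a tree link.
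- At a leaf, choose any outgoing link.

**Lemma B.2.** *Fix an admissible pattern, marked as above, and probability measures $\mu_1,\dots,\mu_m$ on a space of labels. Each node receives a state $i$ and a label $\zeta$. Attach to each link a nonnegative function $\varphi(\zeta,j)$ of the label of its source, if any, and the state of its target. Attach to the marked node a function $f\ge0$ of its label, and put $\bar f_i=\int f\,d\mu_i$. Suppose that $c\ge1$, numbers $0<\gamma_j\le\Lambda$, and a matrix $\Phi\ge0$ satisfy:*

(a) *$\varphi(\zeta,j)\le\gamma_j$ and $\sum_j\varphi(\zeta,j)\le c\Lambda$ for each unchosen link;*

(b) *$\gamma_i\int\varphi(\zeta,j)\,\mu_i(d\zeta)\le\Phi_{ij}$ for each chosen link;*

(c) *$\Phi_{ij}\le c\gamma_j$ and $\sum_j\Phi_{ij}\le c\Lambda$.*

*Multiply all the attached functions, integrate each label against the measure of its node's state, and sum over all states. With no mark, the result is at most $\Lambda^{n-2b}(c^2\Lambda)^b$. With a spine of $\ell\ge1$ nodes, it is at most*
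$$\Lambda^{n-2b+1}(c^2\Lambda)^{b-\ell}\,\varphi_0\Phi^{\ell-1}\bar f,$$
*where $\varphi_0$ is the row vector attached to the tree link entering the spine.*

**Proof.** There are $n-b$ return links, and at least one enters each node. Take a factor $\gamma_j$ out of each return link, where $j$ is the state of its target. Keep one such factor at each node, and bound the other $n-2b$ factors by $\Lambda$. By (a), what remains of an unchosen return link is at most one.

The chosen return links are those of the unmarked leaves. The label of such a leaf now appears only in its chosen link. Hold all states fixed and integrate this label. Together with the factor $\gamma_i$ kept at the leaf, this gives at most $\Phi_{ij}/\gamma_j\le c$. Only tree links remain.

Consider a node off the spine that, with its descendants, forms a subtree of $k$ nodes. We claim that this subtree contributes at most $c(c^2\Lambda)^{k-1}$, whatever the state of its root. This holds for leaves. At any other node, first bound the children's subtrees by induction. Then sum each unchosen link over the state of its target, using (a). Finally, integrate and sum the chosen link, using the kept factor $\gamma_i$, (b), and (c). Each link costs at most $c\Lambda$. A child's subtree with $k'$ nodes, together with its link, thus costs at most $(c^2\Lambda)^{k'}$, and the claim follows.

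The maximal subtrees off the spine are entered by unchosen links. By (a), they contribute at most $(c^2\Lambda)^{b-\ell}$ in total, uniformly in the labels on the spine. This settles the unmarked case, in which $\ell=0$. On the spine, each unmarked node gives a factor $\Phi$ by (b), and the marked node gives $\gamma_i\bar f_i\le\Lambda\bar f_i$. □

**Partially sampled models.** For $U\subseteq V$, let $q_v^U=e_{J_v}^\top$ if $v\in U$, and $q_v^U=p_v$ otherwise. Define
$$P^U=\sum_vw_ve_{i_v}q_v^U,\qquad Z^U=(I-\alpha P^U)^{-1}.$$
Each $P^U$ is stochastic, with $P^\emptyset=P$ and $P^V=\hat P$. Let $U_t$ contain each observation independently with probability $t$, independently of the data.

**Lemma B.3.** *Fix an admissible pattern and $t\in[0,1]$. If $N\ge4(b+1)H$, the sum over words with this pattern satisfies*
$$\sum_x\mathbb E\big|\operatorname{val}(x;Z^{U_t\setminus V_x})\big|\le\nu^d\,18^b\,(2H/N)^{n-b}.$$

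**Proof.** Write $U=U_t$, apply (B3), and fix one of the resulting markings. We must show that the corresponding sum is at most $18^b(2H/N)^{n-b}$.

*Step 1: Symmetrization.* Let $(\xi'_v)$ be an independent copy of the data. Fix $x$ and put $Z=Z^{U\setminus V_x}$. The absolute value of a chosen link from $v$ is at most
$$\alpha|Z_{J_vj}-Z_{i_vj}|+\mathbb E_{\xi'_v}\big[\alpha|Z_{J'_vj}-Z_{i_vj}|\big].$$
Multiplying out gives at most $2^b$ expectations, indexed by one choice at each unmarked node.

The matrix $Z$ does not involve $\xi_v$ or $\xi'_v$ for $v\in V_x$. In each expectation, we may therefore interchange these two variables for any such $v$. Do this so that every chosen link involves $J_v$ and the marked factor involves $\xi'_v$. The unchosen links may involve either copy.

*Step 2: A majorant common to all words.* Put
$$A=\alpha P^U+\frac{\alpha b}NP,\qquad G=(I-A)^{-1}.$$
The row sums of $A$ are at most $1-3/(4H)$. By the last inequality in (1), $\alpha P^{U\setminus V_x}\le A$ for every word $x$ with $b$ letters.

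By Lemma B.1, each chosen link is at most $\alpha\Gamma_{i_v}(J_v,j)$. Each unchosen link is bounded in absolute value by $G_{sj}$ or by $\max\{G_{Jj},(p_vG)_j\}$, where $J$ is $J_v$ or $J'_v$. The bounds for unchosen links are at most $G_{jj}$, and their sums over $j$ are at most $4H$. The product of the weights is at most $N^{-(n-b)}\prod_{v\in V_x}w_v$.

*Step 3: Summation.* Condition on $U$ and $(\xi_v)_{v\in U}$. This fixes $A$. The pairs $(\xi_v,\xi'_v)$ remain independent, $J_v$ has conditional law $q_v^U$, and $\xi'_v$ keeps its original law.

Let $\mu_i$ be the conditional law of the label $(v,\xi_v,\xi'_v)$ when $v$ is drawn with probability $w_v$ from the observations at $i$. The weighted sum over words is an integral against products of these measures, restricted to distinct letters. The integrand is nonnegative, so we may drop this restriction.

Under $\mu_i$, the state $J_v$ has law $P^U_{i\cdot}$, and $\alpha P^U\le A$. Lemma B.1 thus verifies the hypotheses of Lemma B.2 with
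$$\gamma_j=G_{jj},\qquad \Lambda=2H,\qquad c=3,\qquad \Phi=3G,\qquad \bar f=\sigma^2/\nu^2.$$
With no mark, the resulting bound is $(2H)^{n-2b}(18H)^b$. With a mark, it is
$$(2H)^{n-2b+1}(18H)^{b-\ell}\,3^{\ell-1}(G^\ell\sigma^2)_s/\nu^2, \tag{B4}$$
where $s$ is one of the starting states.

*Step 4: Removing the conditioning.* Let $\theta=1/(4H)$. The geometric series gives $\theta^{\ell-1}G^\ell\le(I-A-\theta I)^{-1}$. Put $c_1=1-\theta-\alpha/N$ and $c_2=\alpha(1+b/N)$. The assumption on $N$ gives $c_1-c_2\ge1/(2H)$. Lemma A.1, applied to $A+\theta I$ with $q_v=q_v^U$ and $\rho=\sigma^2$, yields
$$\theta^{\ell-1}\,\mathbb E[G^\ell\sigma^2]\le(c_1I-c_2P)^{-1}\sigma^2.$$
Let $u=(I-\alpha^2P)^{-1}\sigma^2$, so that $0\le u\le\nu^2\mathbf 1$. Then
$$\sigma^2\le(c_1I-c_2P)u+(1-c_1+c_2-\alpha^2)\nu^2\mathbf 1.$$
Consequently,
$$(c_1I-c_2P)^{-1}\sigma^2\le\frac{1-\alpha^2}{c_1-c_2}\,\nu^2\mathbf 1\le4\nu^2\mathbf 1.$$
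The expectation of (B4) is therefore at most
$$(2H)^{n-2b}(18H)^{b-\ell}(12H)^{\ell-1}\,8H\le(2H)^{n-2b}(18H)^b.$$
Multiplying by $2^bN^{-(n-b)}$ completes the proof. □

**Proof of Proposition 4.2.** Let $K\ge d-1$. For $\mathbf u=(u_1,\dots,u_d)\in V^d$, let $I_{\mathbf u}$ be the set of its entries, and put
$$F_{\mathbf u}(U)=\prod_{l=1}^dZ^{U\cup I_{\mathbf u}}_{s_l,\,i_{u_l}}\,w_{u_l}g_{u_l}.$$
For $1\le c\le d$, define the polynomial
$$\psi_c(t)=\sum_{\mathbf u:\,|I_{\mathbf u}|=c}\mathbb E[F_{\mathbf u}(U_t)].$$
By (2), the moment to be approximated is $\mathbb E\prod_l(\hat Y-Y)_{s_l}=\sum_c\psi_c(1)$.

Each expectation is affine in the inclusion probability of each observation. Differentiating gives
$$\frac{\psi_c^{(j)}(t)}{j!}=\sum_{|I_{\mathbf u}|=c}\ \sum_{\substack{L\subseteq V\setminus I_{\mathbf u}\\|L|=j}}\ \sum_{L'\subseteq L}(-1)^{j-|L'|}\,\mathbb E\big[F_{\mathbf u}((U_t\setminus L)\cup L')\big].$$
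Suppose that $j+c\le K+1$. For fixed $\mathbf u$ and $L$, let $Z=Z^{U_t\setminus(L\cup I_{\mathbf u})}$. The inverse appearing in the last expectation equals
$$\sum_{r\ge0}\Big(Z\sum_{v\in L'\cup I_{\mathbf u}}w_vD_v\Big)^rZ.$$
In the maximum absolute row sum norm, $Z$ has norm $H$ and $D_v$ has norm at most 2. Since $2(K+1)H/N\le1/4$, the expansion into words converges absolutely. It is dominated by a constant times the integrable variable $\prod_l|g_{u_l}|$.

The alternating sum over $L'$ retains exactly the words whose strings end in $u_1,\dots,u_d$ and whose set of letters is $L\cup I_{\mathbf u}$. The matrix $Z$ is independent of the outcomes of these letters. A word in which some letter occurs only once thus has mean zero. Hence
$$\frac{\psi_c^{(j)}(t)}{j!}=\sum_x\mathbb E\big[\operatorname{val}(x;Z^{U_t\setminus V_x})\big], \tag{B5}$$
where $x$ ranges over admissible words with $j+c$ letters, exactly $c$ of which end a string.

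By Taylor's theorem, there is $t_c\in[0,1]$ such that
$$\psi_c(1)=\sum_{j=0}^{K-c}\frac{\psi_c^{(j)}(0)}{j!}+\frac{\psi_c^{(K+1-c)}(t_c)}{(K+1-c)!}.$$
If $c=K+1$, the sum is empty and we take $t_c=1$.

By (2), the relevant entry of $\beta_K$ or $M_K$ is the sum of $\mathbb E[\operatorname{val}(x;X)]$ over admissible words with $n\le2K$. All these words have $b\le K$. By (B5), the approximation error therefore consists of two families of admissible words:

- words with $b\le K$ and $n\ge2K+1$, evaluated at $t=0$;
- words with $b=K+1$, evaluated at $t=t_c$, where $c$ is determined by the pattern.

In both families, $k=n-b\ge K+1$, and Lemma B.3 applies because $4(b+1)\le8(K+1)$. By (B1), the absolute error is at most
$$\nu^d\sum_{b=1}^{K+1}(18\mathrm e)^b\sum_{k\ge K+1}\left(\frac{4(K+1)H}N\right)^k\le\nu^d\cdot\frac{49}{48}\,49^{K+1}\cdot2\left(\frac{4(K+1)H}N\right)^{K+1}\le\nu^d\eta_K.$$
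Taking $d=1$ gives (4), and taking $d=2$ gives (5). □

## Appendix C

**Proof of Proposition 4.3.** Put $\lambda=Nq$, $\theta=\alpha Y_1/N$, and $m_n=\mathbb E[(N\hat q-\lambda)^n]$. The hypotheses give
$$q\le1/99,\qquad \lambda\ge222K,\qquad \theta\lambda=1/100,\qquad z\le1/100.$$

We first compare three consecutive moments. A centered Bernoulli variable has moments $\mu_r=q(1-q)^r[1-(-y)^{r-1}]$, where $y=q/(1-q)$. For $r\ge2$, this formula gives $\mu_r>0$ and $1/2\le\mu_{r+1}/\mu_r\le1$. The moment $m_n$ is a sum over partitions of $\{1,\dots,n\}$ without singletons. A partition with blocks of sizes $r_1,\dots,r_b$ has weight
$$N(N-1)\cdots(N-b+1)\,\mu_{r_1}\cdots\mu_{r_b}\le\lambda^b.$$

For $n=2K$, the partitions into pairs have total weight at least $K!(\lambda/2)^K\ge(K\lambda/(2\mathrm e))^K$. The partitions with at most $K/2$ blocks have total weight at most
$$\sum_{b\le K/2}\frac{b^{2K}\lambda^b}{b!}\le \mathrm e^KK^{2K}(\lambda/K)^{K/2}\le\left(\frac{K\lambda}{2\mathrm e}\right)^K,$$
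because $\lambda\ge4\mathrm e^4K$. Partitions with more than $K/2$ blocks thus carry at least half of $m_{2K}$. Adding a new element to any one of their blocks shows that
$$m_{2K+1}\ge\frac K8\,m_{2K}\ge\frac K8\left(\frac{K\lambda}{2\mathrm e}\right)^K. \tag{C1}$$
In a partition of $2K+2$ elements, the last element lies either in a block of size at least three or in a pair. Deleting the element in the first case, and the pair in the second, gives
$$m_{2K+2}\le Km_{2K+1}+(2K+1)\lambda m_{2K}\le25\lambda\,m_{2K+1}. \tag{C2}$$

By (3), the signed errors in (4) and (5) at state 1 are
$$Y_1\,\mathbb E\left[z^{2K+1}+\frac{z^{2K+2}}{1-z}\right]$$
and
$$2KY_1^2\,\mathbb E\left[z^{2K+1}+z^{2K+2}\left(\frac1{1-z}+\frac1{2K(1-z)^2}\right)\right].$$
In both expectations, the factor multiplying $z^{2K+2}$ is at most 2. By (C2) and then (C1), each expectation is at most
$$-\theta^{2K+1}(m_{2K+1}-2\theta m_{2K+2})\le-\frac12\theta^{2K+1}m_{2K+1}\le-\frac{K\theta}{16}\left(\frac{K\theta}{200\mathrm e}\right)^K.$$
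Since $\theta\ge0.495H/N$, both lower bounds follow. For $K=1$, the signed error in (5) is negative, and subtracting the squared bias only increases its magnitude. This proves the assertion about the covariance. □

## Appendix D

**Proof of Proposition 4.4.** We may assume $\kappa>0$. Let $G=(I-\bar\alpha P)^{-1}$. Then $0\le\alpha-\bar\alpha\le1/\bar H$, and
$$X=G+(\alpha-\bar\alpha)GPX=\big(I+(\alpha-\bar\alpha)XP\big)G. \tag{D1}$$

*Step 1: Bounds for the links.* For a vector $f\ge0$ and a row vector $y$, put $|y|_f=\sum_j|y_j|f_j$ and $\Omega(f)=\max_{k,i}|X_{k\cdot}-X_{i\cdot}|_f$. If the entries of $y$ sum to zero, then $|yPX|_f\le\frac12|y|_{\mathbf 1}\Omega(f)$. For $y=G_{k\cdot}-G_{i\cdot}$, identity (D1) therefore gives
$$|X_{k\cdot}-X_{i\cdot}|_f\le|y|_f+\frac{|y|_{\mathbf 1}}{2\bar H}\,\Omega(f). \tag{D2}$$
The definition of $\tau$ gives $|y|_{\mathbf 1}\le2\sum_{n\ge0}2^{-\lfloor n/\tau\rfloor}=\bar H$. Maximizing in (D2) yields $\Omega(f)\le4\|Gf\|$.

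Apply Lemma B.1 with discount factor $\bar\alpha\ge3/4$ and $A=\bar\alpha P$. It gives $G_{ii}\sum_kP_{ik}|G_{kj}-G_{ij}|\le4G_{ij}$. Averaging (D2) over $k$, we obtain
$$G_{ii}\sum_kP_{ik}|X_{k\cdot}-X_{i\cdot}|_f\le12\|Gf\|.$$
Define $\Phi_{ij}=8G_{ii}\sum_kP_{ik}|X_{kj}-X_{ij}|$. The matrix $I+(\alpha-\bar\alpha)XP$ in (D1) is nonnegative and has row sums $H/\bar H$. For every $f\ge0$, we thus have
$$\Omega(f)\le4\|Gf\|,\qquad \|\Phi f\|\le96\|Gf\|,\qquad \frac{\bar H}H\|Xf\|\le\|Gf\|. \tag{D3}$$

*Step 2: Sums of words.* Take the absolute values of the links (B2) with $Z=X$, and divide each of the $d$ links from outside by $H/\bar H$. Let $\mu_i$ be the law of $(v,\xi_v)$, with $v$ drawn according to the weights at $i$. By the definition of $\Phi$, and by (D3) with $f=e_j$ and $f=\mathbf 1$, Lemma B.2 applies with
$$\gamma_j=4G_{jj},\qquad \Lambda=4\bar H,\qquad c=24.$$
Also, (D3) gives $\varphi_0\Phi^{\ell-1}\sigma^2\le(96\bar H)^{\ell-1}\|G\sigma^2\|$. Use (B3) with $\|G\sigma^2\|^{1/2}$ in place of $\nu$. For each admissible pattern, it follows that
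$$\sum_x\mathbb E|\operatorname{val}(x;X)|\le\kappa^d\,576^b(4\bar H/N)^{n-b}.$$
By (B1), all admissible words with $n-b=k$ together contribute at most $\kappa^da_k$, where $a_k=(C_1k\tau/N)^k$ and $C_1$ is an absolute constant.

*Step 3: Truncation.* Let $L$ be the largest integer with $2L+1\le N/(2\mathrm eC_1\tau)$. Then $a_1\le1/4$, $a_{L+1}\le4^{-L-1}$, and $a_{k+1}\le a_k/2$ for $k\le2L$. If $C$ is large enough, the hypothesis on $N$ gives
$$L\ge2K+1,\qquad 2^L\ge2mH^2,\qquad L\ge N/(8\mathrm eC_1\tau).$$
An admissible word has $n/2\le n-b\le n-1$. Any collection of admissible words with $n_0\le n\le2L+2$ therefore contributes at most $2\kappa^da_{\lceil n_0/2\rceil}$.

Put $S=T_1+\dots+T_L$. The preceding bound gives
$$\|\mathbb ES-\beta_K\|\le2\kappa a_{K+1},\qquad \|\mathbb E[SS^\top]-M_K\|\le2\kappa^2a_{K+1}.$$
For each state $s$, it also gives $\mathbb E[S_s^2]\le\kappa^2$ and $\mathbb E[(T_{L+1})_s^2]\le2\kappa^24^{-L-1}$. The exact remainder is
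$$\hat Y-Y-S=(I-\alpha\hat P)^{-1}(I-\alpha P)T_{L+1}.$$
Hence
$$\mathbb E\|\hat Y-Y-S\|^2\le4H^2\sum_s\mathbb E[(T_{L+1})_s^2]\le\kappa^22^{-L}.$$
By the Cauchy-Schwarz inequality, the errors in (4) and (5) are at most $\kappa^d(2a_{K+1}+3\cdot2^{-L/2})$. The lower bound on $L$ and the inequality $\mathrm e^{-x}\le((K+1)/x)^{K+1}$ for $x>0$ now give the stated bounds.

*Step 4: Bounded rewards.* Suppose that the rewards lie in $[0,1]$. Along a trajectory $(s_k,r_k)$ of the policy, the variables $\delta_k=r_k+\alpha Y_{s_{k+1}}-Y_{s_k}$ are martingale differences with conditional variances at least $\sigma^2_{s_k}$. With $\gamma=\sqrt{\bar\alpha}$, it follows that $(G\sigma^2)_{s_0}\le\mathbb E[(\sum_k\gamma^k\delta_k)^2]$. Moreover,
$$\sum_k\gamma^k\delta_k=\sum_k\gamma^k\big(r_k-(1-\alpha)Y_{s_{k+1}}\big)+(1-\gamma)\sum_k\gamma^k(Y_{s_{k+1}}-Y_{s_0}).$$
The first term is at most $1/(1-\gamma)\le2\bar H$ in absolute value. The second is at most $\max_iY_i-\min_iY_i\le2\tau$ in absolute value. Thus $\|G\sigma^2\|^{1/2}\le3\bar H$, and $\kappa\le3H$. □
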